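# Robust estimation of Gaussian graphical models under Markov noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a Gaussian graphical model observed through additive noise that is itself a sum of Gaussian graphical models, on arbitrary unknown graphs of bounded degree. The noise covariance may be dense, of full rank, and much larger than that of the signal. Only the covariance of the sum is given. Can the summands be told apart? We prove that, for generic parameters, every summand whose graph has no large part behind a small separator is determined up to a bounded number of covariance entries per row. Meshes and expanders have this property. Under a local expansion condition the summand and its graph are determined exactly. Examples show that neither hypothesis can simply be dropped. We also give a finite, though inefficient, recovery procedure.

## 1 Introduction

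The graph of a Gaussian vector is the support of its precision matrix. Additive noise destroys this sparsity. Katiyar, Hoffmann and Caramanis [1] showed that the damage can largely be undone when the graph is a tree and the noise is independent across nodes: the tree is determined up to exchanges of leaves with their neighbors.

Their argument works because independent noise leaves the off-diagonal covariances intact. Noise that spreads through a network of its own changes every covariance. The observed matrix then has the form
$$\Sigma^o=\Omega_1^{-1}+\dots+\Omega_m^{-1}+D,$$
where the $\Omega_r$ are sparse with unknown supports and $D$ is diagonal. Since the sum is Gaussian, higher moments give no further information.

We ask when the Markov structure alone separates such a sum. The answer is that a well connected summand can be separated, whatever the graphs of the others.

**Contributions of this paper.** For a bounded number of summands, bounded degrees and generic parameters, we prove the following.

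- **A negative result (Theorem 1).** Two Markov chains on one path cannot be separated at any entry. Even for a well connected signal, small pendant subtrees can be rearranged arbitrarily.
- **A positive result of limited unidentifiability (Theorem 2).** If small separators cut off only small parts of a summand's graph, the summand is determined up to a number of entries per row that does not depend on the dimension. The other graphs may be trees, disconnected graphs, or copies of the same graph.
- **Exact identifiability (Theorem 3).** If small sets of nodes also have more neighbors than their members do, the summand is determined exactly.
- **A consequence for trees (Corollary 1).** When the noise graphs satisfy these conditions, correlated noise does not enlarge the equivalence class of [1].

These results concern the exact covariance matrix. We obtain no useful explicit constants, finite-sample bounds or efficient algorithm.

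### Related Work

The result of [1] was extended to other tree models by Casanellas, Garrote-López and Zwiernik [2]. For graphs with cycles, Zahin et al. [3] recover the tree of biconnected blocks up to leaf exchanges. Both papers assume noise that is independent across nodes.

The closest decomposition result is that of Janzamin and Anandkumar [4], who separate one sparse Markov model from a sparse covariance term under conditions on the two supports. The authors of [1] ask for a common generalization of that setting and theirs. Chandrasekaran, Parrilo and Willsky [5] treat low-rank perturbations of the precision matrix. Xie, Liu and Valdar [6] study sums of Gaussian graphical models, but identify them from several observed vectors that share a summand. Results on mixtures of trees [7, 8] use more than second moments. We know of no earlier identifiability theorem for a single matrix that is a sum of two or more dense inverses of sparse matrices with unknown supports.

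Our proof uses the rank formula of Sullivant, Talaska and Draisma [9], rooted grid minors [10] and important separators [11, 12]. Three other ideas have precedents. The rescaling in Lemma 3 is a simple form of Draisma's degeneration for secant dimensions [13]. Deducing uniqueness from local uniqueness after node deletions resembles Tanigawa's argument in rigidity theory [14]. The grid computation in Lemma 2 parallels results on electrical networks [15, 16].

## 2 Problem Statement

Fix $k\ge1$ and $d\ge2$, and let $V=\{1,\dots,n\}$. A **decomposition** of $\Sigma^o$ is an expression
$$\Sigma^o=\Sigma_1+\dots+\Sigma_m+D,\qquad m\le k .$$
Here $D$ is diagonal, each **component** $\Sigma_r$ is positive definite, and the graph $G_r$ of $\Omega_r=\Sigma_r^{-1}$ has maximum degree at most $d$. Our positive results do not use the sign of $D$.

The parameters are the diagonal and edge entries of all the $\Omega_r$. A decomposition is **generic** if its parameters are algebraically independent over $\mathbb Q$. For every choice of graphs, this excludes only a set of Lebesgue measure zero.

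We compare a generic decomposition with a second generic decomposition $\Sigma^o=\sum_q\Sigma'_q+D'$, whose graphs and number of components may differ. As with faithfulness in causal discovery, the null set is excluded on both sides. Some such exclusion is needed, since $\Sigma_1=\frac12\Sigma_1+\frac12\Sigma_1$. The components are unordered, so the aim is to find the signal among them.

### Notation

We write $\Sigma(u,v)$ for an entry and $\Sigma(A,B)$ for a submatrix. $N(S)$ is the set of nodes outside $S$ that have a neighbor in $S$, and $N[S]=S\cup N(S)$. Subscripts and primes indicate the graph. A set $C$ **separates** $A$ from $B$ if it meets every path from $A$ to $B$, including one-node paths. It may contain nodes of $A$ or $B$. We write $\operatorname{trdeg}$ for transcendence degree.

## 3 Identifiability Result

**Definition 1.** Let $\psi:\mathbb N\to\mathbb N$ be nondecreasing, with $\psi(b)\ge b$. A graph on $n$ nodes is **$\psi$-thick** if, whenever $\psi(b)<n$, deleting at most $b$ nodes leaves a connected component with at least $n-\psi(b)$ nodes. We call the largest remaining component the **bulk**.

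Square grids are $\psi$-thick with $\psi(b)=b^2$, and expanders are $\psi$-thick with a linear $\psi$ (Section 4).

### 3.1 Identifiability Results without Local Conditions

**Theorem 1 (Negative Result: Unidentifiability).** Let $k\ge 2$.

(i) Let $m=2$, and let $G_1=G_2$ be a path on $V$. For every generic decomposition there is a second one, each of whose components differs from $\Sigma_1$ in every entry.

(ii) Suppose $G_1$ has a set $P$ with $|P|\le d+1$ and $N(P)=\{c\}$, such that $P\cup\{c\}$ induces a tree. Obtain $G_1'$ by replacing this tree with any other tree on $P\cup\{c\}$ that respects the degree bound. Let $G_2$ consist of a clique on $P$ and isolated nodes. On a nonempty open set of parameters, every generic sum on $(G_1,G_2)$ is also a generic sum on $(G_1',G_2)$.

*Proof Outline.* In (i), a multiple of one factor of the second chain can be moved into the first. In (ii), the rearrangement changes only the block $P\times P$, which the second component absorbs. The constructions are in Appendix A.

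**Theorem 2 (Positive Result: Limit on Unidentifiability).** For all $k,d,\psi$ there is a constant $L$ with the following property. If a matrix has two generic decompositions and $G_1$ is $\psi$-thick, then for some $q$ the matrix $\Sigma_1-\Sigma'_q$ has at most $L$ nonzero entries in each row.

Apart from the degree bound, nothing is assumed about any other graph in either decomposition.

*Proof Outline.* Rescaling one node within one component preserves the model and changes only one row and column of $\Sigma^o$. We study how the other decomposition responds to this change. The proof has four parts.

(i) In a thick graph, covariances between distant nodes are algebraically independent. Thus $p$ distant nodes carry about $p^2/2$ free numbers.

(ii) For arbitrary graphs, $\Sigma^o$ determines the long-range entries of all components up to $\varepsilon n$ degrees of freedom. This remains true after a much larger set of nodes is discarded.

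(iii) For many discarded nodes $i$, it follows that row $i$ of $\Sigma'_q$ is a combination of the rows of the $\Sigma_r$ at the neighbors of $i$.

(iv) On $p$ such nodes these combinations have $O(p)$ coefficients, while symmetry of $\Sigma'_q$ imposes $\binom p2$ equations. By (i), the contribution of $\Sigma_1$ must be a scalar multiple of its own row. The scalar is $0$ or $1$. A component for which it is $1$ is itself thick, so the argument also applies in reverse.

The full proof is in Appendix B.

### 3.2 Identifiability Results with Local Expansion

**Definition 2.** A node $x$ of a $\psi$-thick graph is **exposed** if every set $S\ni x$ with $2\le|S|\le\psi(d)$ satisfies $|N(S)|>\deg x$. The graph is exposed if all its nodes are.

**Theorem 3 (Local Expansion Identifiability Condition).** In Theorem 2, let $n$ be large enough in terms of $k,d,\psi$.

(i) For each exposed node $x$ of $G_1$, some row of $\Omega'_q$ is a multiple of row $x$ of $\Omega_1$.

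(ii) If $G_1$ is exposed, then $\Sigma'_q=\Sigma_1$ and $G'_q=G_1$.

*Proof Outline.* Row $x$ of $\Omega_1$ gives a linear dependence among rows of $\Sigma_1$, which survives a sparse perturbation on almost all columns. At an exposed node, only a single row of $\Omega'_q$ can account for it. See Appendix C.

**Corollary 1.** Let $n$ be large, let $G_2,\dots,G_m$ be $\psi$-thick, and let $G_1$ be arbitrary. Any second generic decomposition with $m$ components can be ordered so that each $\Sigma_r-\Sigma_r'$ has at most $kL$ nonzero entries per row.

If $G_2,\dots,G_m$ are also exposed, then $\Sigma'_r=\Sigma_r$ for $r\ge2$, and $\Sigma'_1=\Sigma_1$ off the diagonal. If moreover $G_1,G_1'$ are trees and $D,D'\ge0$, the two trees differ only by exchanges of leaves with their neighbors.

*Proof.* Apply Theorem 2 to each $r\ge2$. Two components of a generic decomposition differ at every entry where one is nonzero, so the resulting indices $q$ are distinct. Subtraction gives the bound for the remaining component. The other claims follow from Theorem 3 and from Theorem 2 of [1]. ∎

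By Theorem 1(i), the single arbitrary graph in this corollary cannot be replaced by two.

## 4 Examples and Illustrations

### 4.1 Examples for Theorem 2

Delete $b$ nodes from a square grid or torus of side greater than $b$. The untouched rows and columns form a connected set that misses at most $b^2$ nodes. So we may take $\psi(b)=b^2$. Adding edges preserves thickness, which covers triangulated grids and larger stencils.

Suppose instead that every set $S$ of at most $n/2$ nodes has $|N(S)|\ge h|S|$. After deleting $b$ nodes, any union of components with at most $n/2$ nodes has at most $b/h$ nodes. Hence $\psi(b)=b+\lceil3b/h\rceil$ works.

### 4.2 Examples for Theorem 3

A large square torus is exposed. A small set $S$ with $|S|\ge2$ meets two parallel lines, each of which contains two nodes of $N(S)$. A further parallel line contains a fifth.

A thick graph with minimum degree at least three and girth greater than $2\psi(d)$ is also exposed. The edges meeting $S$ form a forest with at least $2+\sum_{u\in S}(\deg u-2)$ leaves, and all these leaves lie in $N(S)$.

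For example, the sum of five generic fields on the same large torus determines all five. A Markov chain added to them can still be recovered up to its two leaf exchanges.

## 5 Algorithm

For a tuple $\mathbf G$ of at most $k$ graphs of degree at most $d$, consider the map from positive definite matrices $\Omega_r$ supported on these graphs to the off-diagonal part of $\sum_r\Omega_r^{-1}$. Let $\dim\mathbf G$ be the maximal rank of its Jacobian. Call a parameter point regular if it attains this rank.

1. List the tuples having a regular point that reproduces the off-diagonal part of $\Sigma^o$.
2. Choose a listed tuple of least dimension, and one such point.
3. Return the components whose graphs in the tuple are $\psi$-thick and exposed.

The first two steps are finite computations by real quantifier elimination.

**Proposition 1.** For large $n$, on input with a generic decomposition, the procedure returns exactly its $\psi$-thick exposed components.

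*Proof.* Let $t$ be the transcendence degree of the off-diagonal entries of $\Sigma^o$. Every listed tuple has dimension at least $t$, and the true tuple is listed and has dimension $t$.

Suppose the chosen tuple has $N$ parameters. Near the chosen point, the solution set is a manifold on which some $N-t$ parameters are coordinates. Taking them algebraically independent over the input gives generic decompositions arbitrarily close to that point. By Theorem 3, applied in both directions, these have the same thick exposed components as the true decomposition. Pass to the limit. ∎

## A Proof of Theorem 1

**Part (i).** Number the nodes along the path. For $i\le j$ we can write $\Sigma_1(i,j)=a_ib_j$ and $\Sigma_2(i,j)=c_ih_j$. Conversely, a positive definite matrix of this form has a tridiagonal inverse.

The factors are determined once $a_1$ and $c_1$ are chosen. Choose these two numbers algebraically independent over the parameters. Then all $4n$ factors are algebraically independent. For a small rational $\gamma\ne0$ and $i\le j$, put
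$$\Sigma_1'(i,j)=(a_i+\gamma c_i)b_j,\qquad \Sigma_2'(i,j)=c_i(h_j-\gamma b_j).$$
Both matrices are positive definite, and their sum is $\Sigma_1+\Sigma_2$. The new factors come from an invertible linear map over $\mathbb Q$, so the new decomposition is generic. Every entry of $\Sigma_1'-\Sigma_1$ and of $\Sigma_2'-\Sigma_1$ is a nonzero polynomial in the factors.

**Part (ii).** Root the tree at $c$, and let $\pi(u)$ be the parent of $u\in P$. Write the first Gaussian vector as
$$\xi_u=(s_u/s_{\pi(u)})\,\xi_{\pi(u)}+\epsilon_u,\qquad s_c=1,$$
with independent innovations $\epsilon_u$ of variance $v_u$. The numbers $s_u,v_u$ and the marginal precision matrix on $V\setminus P$ form a birational reparametrization of $\Omega_1$.

Use the same numbers on the new tree to define $\Sigma_1'$. For $u\in P$ and $w\notin P$, both matrices have $(u,w)$ entry $s_u\Sigma_1(c,w)$. Thus $\Sigma_1-\Sigma_1'$ is supported on $P\times P$, and it tends to zero with the $v_u$.

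For small $v_u$, the matrix $\Sigma_2'=\Sigma_2+\Sigma_1-\Sigma_1'$ is therefore a covariance matrix on $G_2$. The whole change of parameters is birational over $\mathbb Q$, so it preserves genericity. ∎

## B Proof of Theorem 2

We use three published results.

**(F1)** [9] If $\Sigma$ is generic on $G$, then $\operatorname{rank}\Sigma(A,B)$ is the least size of a set separating $A$ from $B$.

**(F2)** [10] For $1\le\ell\le g$ there is $\theta$ with the following property. Suppose a graph has a tangle of order at least $\theta$. Let $B$ be a set of $\ell$ nodes that is not contained in the small side of any separation of order less than $\ell$. Then the graph has a $g\times g$ grid minor in which the first $\ell$ branch sets of a boundary row each contain a node of $B$.

**(F3)** [11, 12] Fix nodes $w,t$ and an integer $c$. Consider the components of $w$ obtained by deleting at most $c$ nodes, other than $w$ and $t$, that separate $w$ from $t$. At most $4^c$ of these components are maximal under inclusion.

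We also use two standard facts in characteristic zero. The transcendence degree of a family of rational functions equals the generic rank of its Jacobian. Derivations extend to finitely generated field extensions.

Finally, put $\beta_{iu}=-\Omega(i,u)/\Omega(i,i)$. If $f=\Sigma g$ and $g(i)=0$, then
$$f(i)=\sum_{u\in N(i)}\beta_{iu}f(u).\tag{1}$$

### B.1 Sparse combinations of rows

Call $H$ an **$R$-net** of a graph if every node is within distance $2R$ of $H$ or lies in a connected component with fewer than $R$ nodes.

**Lemma 1.** Let $\Sigma$ be generic on a graph $G$ of maximum degree at most $d$. Let $f=\Sigma g$, with $g$ supported on $S$.

(a) There is a set $C$ with $|C|\le|S|$ such that every node with $f\ne0$ lies in a component of $G-C$ that meets $S$ and contains no zero of $f$.

(b) If $f$ is nonzero at no more than $t$ nodes of an $R$-net, then $f$ is supported within distance $(4R+1)(|S|+t)$ of $S$.

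(c) If $G$ is $\psi$-thick and $f$ has more than $\psi(|S|)$ zeros, then $f$ has at most $\psi(|S|)$ nonzero entries, all within distance $\psi(|S|)$ of $S$.

(d) For $i\in I$, let $f_i=\Sigma g_i$ with $g_i$ supported on $N(i)$. Suppose each $f_i$ is nonzero at no more than $c$ nodes of $I$. Then for every node $w$, at most $(c+d)4^{c+d}$ of the numbers $f_i(w)$ are nonzero.

*Proof.* (a) Let $O$ be the zero set of $f$, and let $C$ be a smallest set separating $S$ from $O$. If $C$ also separates $S$ from $w$, then (F1) gives $\operatorname{rank}\Sigma(O\cup\{w\},S)=\operatorname{rank}\Sigma(O,S)$, so $f(w)=0$. Hence a node with $f\neq0$ is joined to $S$ in $G-C$. Its component cannot meet $O$.

(b) Let $f(w)\ne0$. We may assume that the component of $w$ in $G$ has at least $R$ nodes. Take a path from $w$ to $S$ inside the component given by (a). Each node on it is within $2R$ of $C$ or of one of the $t$ exceptional net nodes. The distance from $w$ takes every value from $0$ to $\operatorname{dist}(w,S)$ on this path. A ball of radius $2R$ accounts for at most $4R+1$ of these values.

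(c) The bulk of $G-C$ contains a zero of $f$. By (a), $f$ vanishes on the bulk, and each node of its support is joined to $S$ outside the bulk.

(d) Add a node $t$, joined to each node of $I$ by its own path of length two. Suppose $f_i(w)\ne0$, and let $K$ be the component of $w$ given by (a). Then $i\in N[K]$ and $|K\cap I|\le c$. The set $K$ is cut off from $t$ by $C$ and at most $c$ of the new midpoints.

By (F3), $K$ lies in one of at most $4^{c+d}$ sets $K'$ that do not depend on $i$, each cut off from $t$ by at most $c+d$ nodes. For every node of $I\cap N[K']$, that separator contains the node itself or its midpoint. Hence $|I\cap N[K']|\le c+d$. ∎

### B.2 Proof of Part (i): Independence of covariances in a thick graph

Let $\Sigma$ be generic on a $\psi$-thick graph $G$. Call a vector $g$ **negligible** if $\Sigma g$ has more than $n/2$ zeros. By Lemma 1(c), for large $n$ the negligible vectors supported on a given set of bounded size form a subspace. A set is **free** if it supports no nonzero negligible vector. By (F1), a single node in the largest component of $G$ is free.

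**Lemma 2.** Fix $\ell$, and let $n$ be large in terms of $\ell$ and $\psi$. Let $|B|=\ell$.

(a) If $B$ is a union of free sets $B_i$ at mutual distance greater than $2\psi(\ell)+2$, then $B$ is free.

(b) If $B$ is free, the entries $\Sigma(u,v)$ with $u<v$ in $B$ are algebraically independent.

*Proof.* (a) Let $g$ be negligible and supported on $B$. By Lemma 1(c), $\Sigma g=\sum_if_i$, with $f_i$ supported within $\psi(\ell)$ of $B_i$. The vectors $\Omega f_i$ are supported within $\psi(\ell)+1$ of the respective $B_i$, and they sum to $g$. So $\Omega f_i$ is the restriction of $g$ to $B_i$. This restriction is negligible, hence zero.

(b) Orient each separation of order less than $\theta$ toward the bulk. Small sides have at most $\psi(\theta)$ nodes, so for $n>3\psi(\theta)$ this is a tangle. If $B$ lay in the small side of a separation of order less than $\ell$, then (F1) would give a nonzero negligible vector on $B$. So (F2) gives an $\ell^2\times\ell^2$ grid minor rooted at $B$.

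Every covariance matrix on a minor is a limit of covariance matrices on $G$. To see this, place each entry of the minor's precision matrix on a representing node or edge, and give unused nodes diagonal entry $1$. Add $t$ times the Laplacian of a spanning tree of each branch set, and let $t\to\infty$. It therefore suffices to show that the precision matrices of the first row of an $\ell^2\times\ell$ grid are Zariski dense among symmetric matrices.

Let $\mathcal V_s$ be their Zariski closure for a grid with $s$ rows. By the Schur complement formula, $\mathcal V_{s+1}$ is the closure of
$$\{T-\Delta A^{-1}\Delta:\ A\in\mathcal V_s\text{ invertible},\ T\text{ tridiagonal},\ \Delta\text{ diagonal}\}.$$
These varieties are irreducible and increase with $s$. Hence $\mathcal V_s=\mathcal V_{s+1}=:\mathcal V$ for some $s\le\ell^2$.

The variety $\mathcal V$ is preserved by tridiagonal translations and by $A\mapsto-A^{-1}$. The latter map carries the constant vector field given by the identity matrix to the field $A\mapsto A^2$, which is therefore tangent to $\mathcal V$. If $T,T'$ are constant tangent fields, two Lie brackets with $A^2$ show that $TT'+T'T$ is also tangent. The tridiagonal matrices generate all symmetric matrices under this product and linear combinations. So $\mathcal V$ is the whole space. ∎

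### B.3 Proof of Part (ii): The sum nearly determines all long-range entries

Suppose Theorem 2 fails for some $k,d,\psi$. Then there is a sequence of pairs of generic decompositions in which, for every $q$, the largest row support of $\Sigma_1-\Sigma'_q$ tends to infinity. In particular $n\to\infty$. We pass to subsequences freely and assume that the numbers of components are constant. Bounds written $O(1)$ are uniform over the sequence and over nodes.

Call a component **thick** if its graph is $\psi'$-thick throughout the sequence, for some $\psi'$. We may assume that each $G'_q$ is either thick or is split by $O(1)$ nodes into two mutually nonadjacent **sides** whose sizes tend to infinity.

Let $\mathcal G$ be the union of all the graphs in both decompositions. Its degree is at most $2kd$. Two nodes are **far** if their distance in $\mathcal G$ exceeds a constant, which we will increase finitely many times. Each node is far from all but $O(1)$ nodes.

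Put $\eta=1/(4kd+2)$. We choose three sets.

- **Witnesses $Z$.** For each $q$, let $v_q$ index a row of $\Omega'_q\Sigma_1$ with largest support, and let $w_q$ index a column of $\Sigma_1-\Sigma'_q$ with largest support. Put $N'_q[v_q]$ and $w_q$ into $Z$. If $G'_q$ is not thick, also include from each side a set whose size tends to infinity but is at most $\sqrt n$.

- **Hubs $H$.** In each graph, take a maximal family of disjoint connected sets of size $R\ge2k$. A node lies in at most $2k$ of all these sets, so Hall's theorem gives distinct representatives. This produces disjoint $R$-nets, one for each graph. Their union $H$ has at most $2kn/R$ nodes. Fix $R$ so large that $|N_{\mathcal G}[H]|\le n/4$ and $2k(d^2+1)^2|H|\le\eta n/8$.

- **Discarded nodes $X$.** Greedily choose an independent set $X$ of $\mathcal G$, of size $\lfloor\eta n\rfloor$, outside $Z\cup N_{\mathcal G}[H]$.

Put $V_0=V\setminus X$ and $U=V_0\setminus H$. Let $\mathbb M$ be the field generated by the entries $\Sigma^o(u,v)$ with $u\ne v$ in $V_0$. Let $F$ be generated over $\mathbb M$ by the entries of all components of both decompositions at far pairs in $U\times V_0$.

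**Lemma 3.** If the threshold defining far pairs is large enough, then $\operatorname{trdeg}(F/\mathbb M)\le\eta n/4$.

*Proof.* We define constants $1=\rho_1<\rho_2<\cdots$. Let $\mathcal P_s$ consist of the pairs in $U\times V_0$ at $\mathcal G$-distance greater than $\rho_s$.

Fix a component $\Sigma$ of either decomposition, with graph $G$ and net $H_*$. Let $\tau(\mathcal P)$ be the transcendence degree of its entries on a set of pairs $\mathcal P$, and put $\mathcal Q_s=\mathcal P_s\cap(U\times H_*)$. We claim that $\rho_{s+1}$ can be chosen, in terms of $\rho_s,R,k,d$ only, so that
$$\tau(\mathcal P_{s+1})\le\tau(\mathcal Q_s)+(d^2+1)^2|H|.\tag{2}$$

Differentiate $\Gamma=\Sigma(V_0,V_0)$ in any direction of the parameters. Then $\dot\Gamma=-\Gamma E\Gamma$, where $E$ is the derivative of $\Gamma^{-1}$. Since $X$ is independent, $\Gamma^{-1}$ and $E$ vanish at pairs of $G$-distance greater than two.

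Suppose that $\dot\Gamma$ vanishes on $\mathcal Q_s$, and that the rows of $E$ within $G$-distance two of $H$ vanish. The second requirement consists of at most $(d^2+1)^2|H|$ linear conditions.

Every other row $v$ of $E\Gamma=-\Gamma^{-1}\dot\Gamma$ is a combination of $O(1)$ rows of $\dot\Gamma$ indexed by $U$. So it vanishes at all but $O(1)$ nodes of $H_*$. Apply Lemma 1(b), with $g$ equal to row $v$ of $E$. It shows that $E\Gamma$ is supported on pairs at distance $O(1)$.

For $w\in U$, column $w$ of $\dot\Gamma=-\Gamma(E\Gamma)$ is now a combination of $O(1)$ columns of $\Gamma$ near $w$. It too vanishes at all but $O(1)$ nodes of $H_*$. By Lemma 1(b), it is supported within distance $O(1)$ of $w$. Take $\rho_{s+1}$ larger than this distance. Then $\dot\Gamma$ vanishes on $\mathcal P_{s+1}$, which proves (2).

Next, within one decomposition, the entries of $\Sigma^o$ on $\mathcal P_s$ have transcendence degree at least $\sum\tau(\mathcal Q_s)$, summed over its components. Indeed, in each component multiply the variables at its own net by $t$, and divide the entries of the sum on the sets $\mathcal Q_s$ by $t$. As $t\to\infty$, their Jacobian tends to a block diagonal matrix whose blocks have ranks $\tau(\mathcal Q_s)$. The generic rank is at least the rank of this limit.

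By (2), the entries of all components on $\mathcal P_s$ therefore have transcendence degree over $\mathbb M$ at most
$$\sum\big(\tau(\mathcal P_s)-\tau(\mathcal Q_s)\big)\le\sum\big(\tau(\mathcal P_s)-\tau(\mathcal P_{s+1})\big)+\eta n/8,$$
with sums over both decompositions. The sum on the right telescopes in $s$, with total at most $2k(d+1)n$. So it is at most $\eta n/8$ for some $s=O(1)$. ∎

The field $F$ is fixed from now on.

### B.4 Proof of Part (iii): Rescaling one node

Let $\mathbb E$ be the field generated by the parameters of both decompositions. Multiply variable $i$ of component $r$ by $t$, and differentiate at $t=1$. This defines a derivation $\sigma_{ri}$ of the field of unprimed parameters. It sends $\Sigma_r(i,w)$ to itself for $w\ne i$, and sends all other off-diagonal entries of the components to zero, apart from the symmetric ones. It also sends $\beta^r_{iu}$ to itself. Define $\sigma'_{qi}$ in the same way.

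**Lemma 4.** There is a set $X_0\subset X$ with $|X_0|\le\eta n/2$ such that the following holds. Call the nodes of $X\setminus X_0$ **probes**. For each probe $i$ there are an $F$-subspace $\mathcal R_i\subset\mathbb E$ and derivations $\partial_{ri},\partial'_{qi}$ of $\mathbb E$, vanishing on $F$, with these properties.

(a) On the unprimed parameters, $\partial_{ri}$ equals $\sigma_{ri}$ plus a combination of rescalings at nodes of $X_0$.

(b) $\mathcal R_i$ contains the $(i,w)$ entry of every component, for all $w\in V_0$ far from $i$. The $\partial_{ri}$ restrict to idempotent maps of $\mathcal R_i$ that sum to the identity. The derivations at other probes vanish on $\mathcal R_i$.

(c) There are vectors $f_i^{qr}=\Sigma_ra_i^{qr}$, with $a_i^{qr}$ supported on $N_r(i)$, such that for $w\notin X_0$ far from $i$,
$$\partial'_{qi}\Sigma_r(i,w)=f_i^{qr}(w),\qquad \Sigma'_q(i,w)=\sum_rf_i^{qr}(w).\tag{3}$$

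(d) For far probes $i,j$, we have $\partial_{rj}\Sigma'_q(i,j)=f_i^{qr}(j)$.

The same statements hold with the two decompositions exchanged.

*Proof.* (a) Consider the $\mathbb E$-valued derivations of the unprimed field that vanish on $\mathbb M$. They include $\sigma_{ri}$ for every $i\in X$. Each extends to $\mathbb E$. Those having an extension that vanishes on $F$ form a subspace of codimension at most $\operatorname{trdeg}(F/\mathbb M)\le\eta n/4$.

Choose at most $\eta n/4$ of the $\sigma_{ri}$ that span all the others modulo this subspace. Do the same for the primed decomposition, and let $X_0$ consist of the nodes chosen. Correcting and extending the other rescalings gives the required derivations.

(b) Start with the set $C_i$ of nodes of $V_0$ far from $i$. For each component $\Sigma$, take the span of the rows $\Sigma(u,C_i)$ with $u\in N(i)$. It has dimension at most $d$. It is defined over $F$, because $N(i)\subset U$. By (1), it contains $\Sigma(i,C_i)$.

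While one of these spans contains a vector with between $1$ and $kd$ nonzero entries, delete those positions from $C_i$. Each round lowers a dimension, so there are at most $2kd$ rounds. A vector $\Sigma g$ used in a round has $O(1)$ nonzero entries in $V_0$, and hence in $V$ by (1). Lemma 1(b), with the net $V$, shows that the deleted positions are within distance $O(1)$ of $i$. After increasing the threshold, $C_i$ again contains all far nodes of $V_0$.

Within one decomposition, the resulting spans are linearly independent. To see this, choose greedily disjoint sets of at most $d$ positions, one set for each span, on which that span restricts isomorphically. This is possible because its nonzero vectors have more than $kd$ nonzero entries. Rescaling each set by a large factor in its own component makes the spans independent. So they are independent at generic parameters.

Define $\mathcal R_i=\operatorname{span}_F\{\Sigma^o(i,w):w\in C_i\}$. By independence, an $F$-linear projection extracts each component's row from $\Sigma^o(i,C_i)$. So $\mathcal R_i$ contains all the entries of these rows. For $w\in C_i$, (a) gives
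$$\partial_{ri}\Sigma^o(i,w)=\partial_{ri}\Sigma_r(i,w)=\Sigma_r(i,w),$$
while the derivations at other probes send $\Sigma^o(i,w)$ to zero. This proves (b).

(c) By (1), $\Sigma_r(i,w)=\sum_{u\in N_r(i)}\beta^r_{iu}\Sigma_r(u,w)$. The entry $\Sigma_r(u,w)$ lies in $F$ if $w\in V_0$, and in $\mathcal R_w$ if $w$ is a probe. In both cases $\partial'_{qi}$ sends it to zero. So $a_i^{qr}(u)=\partial'_{qi}\beta^r_{iu}$ gives the first identity. Summing over $r$ gives the second.

(d) By (3) and (1),
$$\Sigma'_q(i,j)=\sum_s\sum_{u\in N_s(j)}\beta^s_{ju}f_i^{qs}(u).$$
Each $f_i^{qs}(u)=\partial'_{qi}\Sigma_s(i,u)$ lies in $\mathcal R_i$, so $\partial_{rj}$ sends it to zero. By (a), $\partial_{rj}\beta^s_{ju}$ is $\beta^s_{ju}$ if $s=r$, and zero otherwise. ∎

### B.5 Proof of Part (iv): A thick component cannot be split

**Lemma 5.** Suppose $\Sigma_r$ is thick. For all but $O(1)$ probes $i$, there is an index $q(i)$ such that, at all nodes $w$ far from $i$,
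$$f_i^{qr}(w)=\begin{cases}\Sigma_r(i,w)&\text{if }q=q(i),\\0&\text{otherwise.}\end{cases}$$
The same holds with the two decompositions exchanged.

*Proof.* Fix $q$, and ignore the $O(1)$ probes outside the largest component of $G_r$. For a probe $i$, choose a maximal free set $B_i\subset N_r[i]$ containing $i$. Modulo a negligible vector, $a_i^{qr}$ equals a vector $\alpha_i$ supported on $B_i$. By Lemma 1(c), $f_i^{qr}=\Sigma_r\alpha_i$ at nodes far from $i$.

Take any $p=2k(d+1)+2$ pairwise far probes. For each pair $i,j$ among them, symmetry of $\Sigma'_q$ and (3) give
$$\sum_{u\in B_i}\alpha_i(u)\Sigma_r(u,j)-\sum_{v\in B_j}\alpha_j(v)\Sigma_r(i,v)=\sum_{s\ne r}\big(f_j^{qs}(i)-f_i^{qs}(j)\big).\tag{4}$$

Let $\mathbb B$ be generated by the parameters of the $\Sigma_s$ with $s\ne r$. By Lemma 2 and genericity, the entries of the blocks $\Sigma_r(B_i,B_j)$, $i<j$, are algebraically independent over $\mathbb B$.

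Adjoin to $\mathbb B$ the coordinates of the $\alpha_i$ and of the $a_i^{qs}$ with $s\ne r$. There are at most $k(d+1)p$ of them. Over this larger field, (4) is an affine equation in the entries of one block, and different pairs use different blocks. Each equation with a nonzero linear part lowers the transcendence degree of these entries by one. So at most $k(d+1)p<\binom p2$ of the equations have a nonzero linear part.

For some pair the linear part vanishes. This means that $\alpha_i=ce_i$ and $\alpha_j=ce_j$, with the same number $c$. Every $p$ pairwise far probes contain such a pair, so all but $O(1)$ probes belong to one.

For such a pair, choose $w\in V_0$ far from both nodes and in their component of $G_r$. Then $c=\partial'_{qj}\Sigma_r(j,w)/\Sigma_r(j,w)$ is a ratio of elements of $\mathcal R_j$. Hence $\partial'_{qi}c=0$. Apply $\partial'_{qi}$ to the identity $\partial'_{qi}\Sigma_r(i,w)=c\,\Sigma_r(i,w)$. Idempotence gives $c^2=c$.

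Do this for every $q$. The derivations $\partial'_{qi}$ sum to the identity on $\mathcal R_i$, so exactly one of the resulting numbers is $1$. ∎

### B.6 Completion of the proof

Apply Lemma 5 to $\Sigma_1$. Along a subsequence, some fixed $q$ equals $q(i)$ for all $i$ in a set $I$ of probes with $|I|\to\infty$. We take $I$ inside the largest component of $G_1$. For $i\in I$ and $w\notin X_0$ far from $i$,
$$\Sigma'_q(i,w)=\Sigma_1(i,w)+\sum_{r\ne1}f_i^{qr}(w).\tag{5}$$

*The component $\Sigma'_q$ is thick.* Suppose not, and let $b=O(1)$ bound the size of the set that splits $G'_q$. Put $p=2b+kd+1$. One side contains unboundedly many nodes of $I$. Choose $p$ of them, together with $p$ witnesses from the other side, all pairwise far and in the largest component of $G_1$.

The resulting $p\times p$ block of $\Sigma'_q$ has rank at most $b$ by (F1). Its entries thus have transcendence degree at most $2bp$. By (5), the same block of $\Sigma_1$ has transcendence degree at most $(2b+kd)p$ over the parameters of the other unprimed components. By Lemma 2 this degree is $p^2$, a contradiction.

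*The other components do not contribute.* We may now apply Lemma 5 to $\Sigma'_q$. For all but $O(1)$ probes $j$ there is an index $r(j)$ such that, for far probes $i$, the number $\partial_{rj}\Sigma'_q(i,j)$ vanishes unless $r=r(j)$. By Lemma 4(d), this number is $f_i^{qr}(j)$.

For $i\in I$, we have $f_i^{q1}(j)=\Sigma_1(i,j)\ne0$ for all but $O(1)$ probes $j$. Thus $r(j)=1$ for all but $O(1)$ probes. Consequently, for $i\in I$ and $r\ne1$, the vector $f_i^{qr}$ vanishes at all but $O(1)$ nodes of $I$. Lemma 1(d) and (5) now give, for every $w\in V_0$,
$$\Sigma'_q(i,w)=\Sigma_1(i,w)\quad\text{for all but }O(1)\text{ nodes }i\in I.\tag{6}$$

*The difference is sparse.* Put $A=\Omega'_q\Sigma_1$. Since $N'_q[v_q]\subset V_0$, (6) shows that row $v_q$ of $A$ vanishes at all but $O(1)$ nodes of $I$. By Lemma 1(c), it has $O(1)$ nonzero entries. By the choice of $v_q$, so does every row.

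Lemma 1(c) then shows that row $v$ of $A$ is supported within $G_1$-distance $O(1)$ of $N'_q[v]$. Hence the columns of $A$ also have $O(1)$ nonzero entries.

Finally,
$$(\Sigma_1-\Sigma'_q)e_{w_q}=\Sigma'_q\,(Ae_{w_q}-e_{w_q})$$
is a combination of $O(1)$ columns of $\Sigma'_q$. By (6), its number of zeros tends to infinity. Since $\Sigma'_q$ is thick, Lemma 1(c) shows that it has $O(1)$ nonzero entries. But $w_q$ indexes a column of $\Sigma_1-\Sigma'_q$ with largest support. This contradicts the choice of the sequence and proves Theorem 2. ∎

## C Proof of Theorem 3

Write $\Sigma,\Omega,G$ for the first component, and $\Sigma',\Omega',G'$ for the component given by Theorem 2. Let $x$ be exposed, with degree $\delta$.

We first show that for every set $W$ with $|W|>\psi(d)$ and every $y\notin N[x]$,
$$\operatorname{rank}\Sigma(N(x),W)=\delta,\qquad \operatorname{rank}\Sigma(N[x]\cup\{y\},W)>\delta.\tag{7}$$

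Suppose $|C|\le\delta$ and $N[x]$ misses the bulk of $G-C$. Let $S$ consist of $x$ and all nodes outside both $C$ and the bulk. Then $|S|\le\psi(d)$ and $N(S)\subset C$. Since $x$ is exposed, $S=\{x\}$. So only the nodes of $C\cup\{x\}$ lie outside the bulk.

The set $W$ meets the bulk, so any set that $C$ separates from $W$ misses the bulk. Hence $C$ cannot separate the $\delta+2$ nodes of $N[x]\cup\{y\}$ from $W$. If $|C|<\delta$ and $N(x)$ missed the bulk, then $x$ would miss it too, since otherwise $N(x)\subset C$. We would get $N[x]\subset C\cup\{x\}$, which is impossible. Now (7) follows from (F1).

**Part (i).** Let $W$ consist of the columns $w\ne x$ at which $\Sigma$ and $\Sigma'$ agree on all rows of $N[x]$. It omits at most $(d+1)L+1$ nodes. The vector $g=\Omega e_x$ is supported on $N[x]$, and $\Sigma'g$ vanishes on $W$. By (F1), a set $C'$ of at most $\delta$ nodes separates $N[x]$ from $W$ in $G'$.

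Choose $v\in N[x]\setminus C'$. Every $G'$-neighbor $y$ of $v$ is also separated from $W$ by $C'$. If $y\notin N[x]$, remove from $W$ the at most $L$ columns where the two rows indexed by $y$ differ. The remaining columns contradict the second part of (7). Thus $N'[v]\subset N[x]$.

Choose $\lambda$ so that $\Omega'e_v-\lambda g$ vanishes at $x$. This vector is supported on $N(x)$, and its product with $\Sigma$ vanishes on $W\setminus\{v\}$. By the first part of (7), it is zero. So
$$\Omega'e_v=\lambda\,\Omega e_x,\qquad\lambda\ne0.\tag{8}$$

**Part (ii).** Every node of an exposed graph has degree at least two. Otherwise, pair a node of degree at most one with its neighbor, or with any other node if it has none. This pair would show that the second node is not exposed.

Equation (8) now holds for every $x$. Since $\Omega$ is invertible, $x\mapsto v$ is a permutation. Inverting (8) shows that row $v$ of $\Sigma'$ is $\lambda^{-1}$ times row $x$ of $\Sigma$. Hence $\Sigma(e_v-\lambda^{-1}e_x)$ vanishes on $W$.

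By (7), every vector supported on $N[x]$ with this property is a multiple of $g$. But $g$ has $\delta+1\ge3$ nonzero entries. Therefore $e_v-\lambda^{-1}e_x=0$, so $v=x$ and $\lambda=1$ for every $x$. This gives $\Omega'=\Omega$. ∎
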